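# Succinct ideal MIP relaxations in factorable programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Tawarmalani discretize the $d$ arguments of an outer-function into $n$ intervals each. They derive an ideal formulation of the resulting disjunction from a concave envelope over a simplotope of dimension $dn$. We show that the envelope over the undiscretized box suffices. Under a weaker hypothesis than theirs, any linear extended formulation of this envelope and any mixed-integer formulation of the disjunction combine, in polynomial time, into an ideal formulation.

For uniform grids and every polynomial outer-function that is convex in each variable, we obtain an ideal formulation with $d\log_2n+O(\log\log n)$ binary variables. Its relaxation is a linear program of size polylogarithmic in $n$, in place of $(n+1)^d$. For all such quadratics and almost all multilinear functions, $d\log_2n+O(1)$ binary variables suffice, and the polylogarithmic system is ideal without any projection.

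**Key words.** mixed-integer nonlinear programming, ideal formulation, concave envelope, extended formulation, supermodularity

**AMS subject classifications.** 90C11, 90C26, 90C57

## 1. Introduction

A composite function $\phi(f_1(x),\dots,f_d(x))$ is often relaxed by cutting the range of each inner-function into $n$ intervals and convexifying the outer-function $\phi$ on each cell. Three kinds of mixed-integer programming (MIP) formulations are available for this disjunction. The first attaches a convex multiplier to every grid point [10, 12, 15, 18]. It is ideal but has at least $(n+1)^d$ variables. The second uses binary expansions and has size logarithmic in $n$ for quadratic terms [2, 3], but is in general not ideal.

The third is due to He and Tawarmalani [8]. They append the incremental model to a concave envelope over a simplotope of dimension $dn$, and prove that the result is ideal when the envelope is generated by vertices. They separate this envelope efficiently for supermodular $\phi$ and describe it with $(n+1)^d$ variables for multilinear $\phi$. Later work treats other binarizations [9] and convex relaxations over axis-aligned regions [21]. There too, every breakpoint is represented explicitly.

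In this paper, we improve the theorem of [8] in three ways, none of which assumes supermodularity. First, Theorem 3.3 replaces the simplotope with the original box, both in the hypothesis and in the construction. It determines the smallest encoding length of an extended description of an ideal formulation up to a polynomial. The resulting relaxation can be a polynomial-size linear program even when optimizing over that of [8] is NP-hard. Second, Theorem 4.2 treats every polynomial to which [8] applies on all uniform grids. It reduces the size to a power of $\log n$ with asymptotically as few binary variables as the logarithmic model of [8]. Third, Theorem 4.6 gives, under a nondegeneracy condition, a polylogarithmic system that is ideal in the space of all its variables and in which each feasible binary vector selects one cell.

The improvements come from the choice of binary codes, whose effect on the size of ideal formulations was studied by Vielma [19]. In the first two results, we assign unused codes to the corners of the box so that the corners absorb all fractional points. In the third, we shear the binary digits until the outer-function becomes supermodular in them.

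Several ingredients are classical. Parity polytopes and their flow descriptions appear in [5, 11], and [3] uses them to derive facets for a sawtooth model. Syndrome trellises appear in [20]. Lemma 4.1 is in the spirit of Pólya's theorem with zeros [6]. Termwise treatment of supermodular polynomials goes back to [4, 7], and it already handles polynomials with nonnegative coefficients through ordinary binary digits.

Section 2 recalls the setting. Section 3 develops the general construction, and Section 4 treats polynomial outer-functions. Section 5 incorporates inner-function structure and vectors of functions.

**Notation.** We write $[d]=\{1,\dots,d\}$. The symbols $\operatorname{conv}$, $\operatorname{hyp}$ and $\operatorname{conc}$ denote convex hull, hypograph and concave envelope. The variable $\mu$ represents the outer-function, and $\mathcal D$ is the ray that decreases $\mu$ and fixes all other variables. Unit vectors are denoted by $e_i$.

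## 2. Preliminaries

We scale the inner-functions so that $f(x)\in[0,1]^d$. Breakpoints $0=a_{i0}<\dots<a_{in}=1$, or subsequences of them, define a collection $\mathcal H$ of cells. The set to be modeled is
$$
S_{\mathcal H}=\bigcup_{H\in\mathcal H}\operatorname{conv}\bigl(\operatorname{hyp}(\phi|_H)\bigr). \tag{2.1}
$$

A mixed-integer linear programming (MILP) *formulation* of a set $S$ is a polyhedron $R$ in variables $(f,\mu,w,\delta)$, with $\delta\in[0,1]^\beta$, whose points with binary $\delta$ project onto $S$. A binary value of $\delta$ is a *code*. The formulation is *ideal* if $R$ is pointed and $\delta$ is binary at every vertex. In that case $R$ projects onto $\operatorname{conv}(S)$. A *lift* of a polyhedron is a linear system whose solution set is mapped onto it affinely. Its *size* is its number of variables and constraints.

Let $\Delta=\{z\mid 1\ge z_{i1}\ge\dots\ge z_{in}\ge0,\ i\in[d]\}$ and $F_i(z)=\sum_j(a_{ij}-a_{i,j-1})z_{ij}$. The main theorem of [8, Section 3] states that
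$$
\mu\le\operatorname{conc}_\Delta(\phi\circ F)(z),\qquad f=F(z),\qquad z\in\Delta,\qquad z_{ij}\ge\delta_{ij}\ge z_{i,j+1} \tag{2.2}
$$
formulates (2.1), where there is one $\delta_{ij}$ for each interior discretization point. It is an ideal MILP formulation if $\phi\circ F$ is *concave-extendable* from the vertices of $\Delta$, that is, if its envelope is determined by its values there. Every lift of (2.2) has at least $dn$ variables.

We use four standard facts.

**(F1)** [1] For finitely many nonempty polyhedra $Q_h=\{x\mid A^hx\le b^h\}$, consider the system $A^hx^h\le\lambda_hb^h$, $\lambda\ge0$, $\sum_h\lambda_h=1$. Its image under $\sum_hx^h$ is the sum of $\operatorname{conv}(\bigcup_hQ_h)$ and the recession cones of the $Q_h$. If the $Q_h$ are pointed, then at each vertex of the system one pair $(x^h,\lambda_h)$ is nonzero, and $x^h$ is a vertex of $Q_h$. The construction applies equally to lifts.

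**(F2)** [5, 20] Let a linear code in $\{0,1\}^\beta$ have $r$ parity checks. The convex hull of any union of its cosets has a lift of size $O(\beta2^r)$. The lift is the flow polytope of the layered network that records partial syndromes.

**(F3)** [13] The concave envelope of a supermodular function on $\{0,1\}^t$ is the minimum of $t!$ affine functions. It is affine on each simplex obtained by fixing the order of the coordinates.

**(F4)** [17, Chapter 10] Every nonempty face of a rational polyhedron contains a point whose encoding length is polynomial in that of the defining system.

## 3. Ideal MIP formulations via envelopes over a box

We start with the condition that replaces extendability over $\Delta$.

**Definition 3.1.** A set $S\subseteq[0,1]^k\times\mathbb R$ is *corner-generated* if $S+\mathcal D=S$ and
$$
C:=\operatorname{conv}(S)=\operatorname{conv}\{(v,c_v)\mid v\in V\}+\mathcal D
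$$
for a nonempty $V\subseteq\{0,1\}^k$ and real numbers $c_v$.

Each $(v,c_v)$ is extreme in $C$ and therefore belongs to $S$. Since $\operatorname{conv}(S_{\mathcal H})=\operatorname{conv}(\operatorname{hyp}\phi)$, the set (2.1) is corner-generated exactly when $\phi$ is concave-extendable from $\{0,1\}^d$. The hypothesis of [8] implies this, because $F$ maps the face $\{z_{i1}=\dots=z_{in}\ \forall i\}$ of $\Delta$ bijectively onto the cube.

Now reserve pairwise disjoint nonempty sets of codes $\Gamma_v\subseteq\{0,1\}^\beta$, $v\in V$, and define
$$
B=\operatorname{conv}\{(v,c_v,\delta)\mid v\in V,\ \delta\in\Gamma_v\}+\mathcal D,
\qquad
\Theta=\bigcap_{v\in V}\operatorname{conv}(\Gamma_v).
$$

**Lemma 3.2.** *Let $S$ be corner-generated. Let $X$ be a finite set of points $(f,\mu,\delta)$ with unreserved codes such that*
$$
S=\bigcup_\delta\operatorname{conv}\{(f,\mu)\mid(f,\mu,\delta)\in X\}+\mathcal D.
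$$
*Suppose that finitely many polyhedra $Q_h$ satisfy*
$$
X\subseteq\bigcup_hQ_h\subseteq\operatorname{conv}\bigl(X\cup(C\times\Theta)\bigr)+\mathcal D. \tag{3.1}
$$
*Then $R=\operatorname{conv}(B\cup\bigcup_hQ_h)+\mathcal D$ is an ideal MILP formulation of $S$.*

*Proof.* If $\delta\in\Theta$, then $(v,c_v,\delta)\in B$ for every $v$, so $C\times\Theta\subseteq B$. By (3.1), $R$ is generated by $\mathcal D$, the points of $X$, and the points that define $B$. All these points have binary $\delta$, and hence so do the vertices of $R$.

A code is an extreme point of $[0,1]^\beta$. The slice of $R$ at a code is therefore generated by $\mathcal D$ and the generating points with that code. For $\delta\in\Gamma_v$, the slice is $(v,c_v)+\mathcal D\subseteq S$. The union of the remaining slices is $S$. ∎

**Theorem 3.3.** *Let $S$ be corner-generated. Given a rational MILP formulation of $S$ and a rational lift of $\operatorname{conv}(S)$, of total encoding length $\ell$, one can construct in time polynomial in $\ell$ a lift of an ideal MILP formulation $R$ of $S$. The only variables of $R$ are $(f,\mu,\delta)$.*

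*Proof.* Put the lift in the form $C=\{Pw\mid Aw=b,\ w\ge0\}$ with $P$ linear. If $Aw=0$ and $w\ge0$, then $Pw$ is a recession direction of $C$, so $Pw\in\mathcal D$.

*Step 1: describing $S$ by a circuit.* Fixing the binary variables of the given formulation yields a polyhedron. Its projection, if nonempty, is pointed and has recession cone in $\mathcal D$. Each vertex of the projection is the image of a face, so by (F4) it has a preimage of polynomial length. By (F4) again, it equals $Pw$ for a feasible $w$ of polynomial length.

A *record* consists of $k+2$ solutions of the given formulation with a common code, together with feasible points $w^1,\dots,w^{k+2}$ of the lift that have the same images. All entries are fractions whose numerators and denominators are less than $2^M$ in absolute value. By Carathéodory's theorem, for a suitable $M$ polynomial in $\ell$,
$$
S=\bigcup_{\text{records}}\operatorname{conv}\{Pw^1,\dots,Pw^{k+2}\}+\mathcal D. \tag{3.2}
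$$

Construct a polynomial-size circuit of NAND gates that accepts exactly the records. For each entry $w^h_j=W/N$, where $N\ge1$, the circuit also computes the quotient $U$ and remainder $T$ of $4^MW$ on division by $N$. Thus
$$
4^Mw_j^h=U+T/N,\qquad 0\le T<N,\qquad U\ge2^M\ \text{ if } w^h_j>0. \tag{3.3}
$$

Let $y\in[0,1]^m$ represent all wires, including the inputs. Define $Y$ by setting the acceptance wire to one and, for each gate with inputs $y_1,y_2$ and output $y_3$, imposing
$$
y_1+y_3\ge1,\qquad y_2+y_3\ge1,\qquad y_1+y_2+y_3\le2.
$$
The binary points of $Y$ correspond to records. If $y\in Y$ and $y^*$ is binary with $\|y-y^*\|_\infty<1/4$, then $y^*$ violates each integral constraint by less than one, so $y^*\in Y$.

*Step 2: linking the circuit to the lift.* Fix $h$. For each $j$, let $U(y)$ and $T(y)$ be the linear forms given by the binary expansions of $U$ and $T$. Let $N_i(y)$ be the wire carrying bit $i$ of $N$. Define $Y_h$ as the set of $(w,y)$ with $Aw=b$ and $y\in Y$ such that, for each $j$, some $e\ge0$ satisfies
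$$
4^Mw_j\ge U(y)+e,\qquad T(y)\le\sum_{i=0}^{M-1}2^i\min\{N_i(y),e\}. \tag{3.4}
$$
These constraints have a polynomial-size lift and imply $w\ge0$. If $y^*\in Y$ is binary and $w^*$ is the vector $w^h$ of its record, then $(w^*,y^*)\in Y_h$, with $e=T/N$.

We claim that
$$
(w,y)\in Y_h,\quad t=\|y-y^*\|_\infty<\tfrac14\quad\Longrightarrow\quad w\ge(1-2t)w^*. \tag{3.5}
$$
Only coordinates with $w_j^*>0$ need proof. Write $U,T,N$ for the values at $y^*$. Then
$$
U(y)\ge(1-t)U,\qquad T(y)\ge(1-t)T,\qquad \min\{N_i(y),e\}\le N_i(y^*)e+t.
$$
The second inequality in (3.4) gives $e\ge(1-t)T/N-2^Mt$. The first, together with (3.3), gives
$$
4^Mw_j\ge(1-t)(U+T/N)-tU\ge(1-2t)4^Mw_j^*.
$$

*Step 3: choosing the codes.* Let $\delta=(\delta^0,\dots,\delta^k)$ have $k+1$ blocks of length $4m$. Let $\iota(y)$ place four copies of $y$ in every block. Define $\Gamma_v$ as the set of codes whose block parities are $(1,v)$. For binary $y$, all blocks of $\iota(y)$ are even, so this code is unreserved.

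Let $\Pi_0$ and $\Pi_1$ be the convex hulls of the even and odd blocks. Then $B$ is described by
$$
(f,\mu)\in C,\qquad \delta^0\in\Pi_1,\qquad \delta^i\in(1-f_i)\Pi_0+f_i\Pi_1\quad(i\in[k]). \tag{3.6}
$$
Indeed, (3.6) is convex and contains the generators of $B$. Conversely, write $(f,\mu)\in\sum_v\lambda_v(v,c_v)+\mathcal D$ and $\delta^i=(1-f_i)\pi^i_0+f_i\pi^i_1$ with $\pi^i_0\in\Pi_0$ and $\pi^i_1\in\Pi_1$. The point then lies in
$$
\sum_v\lambda_v\bigl(v,c_v,\delta^0,\pi^1_{v_1},\dots,\pi^k_{v_k}\bigr)+\mathcal D\subseteq B.
$$
By (F1) and (F2), (3.6) has a polynomial-size lift.

For $\theta\in[1/4,3/4]$, the vector $(\theta,\theta,\theta,\theta)$ is a mixture of binary vectors of weights 0 and 4. It is also a mixture of vectors of weights 1 and 3. These four entries can thus supply either parity, however the rest of a block is decomposed into binary vectors. Hence
$$
\iota(y)\in\Theta\quad\text{if } y\in[0,1]^m\text{ has a coordinate in }[1/4,3/4]. \tag{3.7}
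$$

*Step 4: applying Lemma 3.2.* Set $Q_h=\{(Pw,\iota(y))\mid(w,y)\in Y_h\}$. Let $X$ consist of the points $(Pw^h,\iota(y))$ given by records. Then $X\subseteq\bigcup_hQ_h$, and (3.2) is the required representation of $S$.

Take $(w,y)\in Y_h$, a nearest binary vector $y^*$, and $t=\|y-y^*\|_\infty$. If $t\ge1/4$, then $(Pw,\iota(y))\in C\times\Theta$ by (3.7). If $t=0$, then $w-w^*\ge0$ by (3.5) and $A(w-w^*)=0$, so $Pw\in Pw^*+\mathcal D$. Otherwise, define $(w',y')$ by
$$
(w,y)=(1-4t)(w^*,y^*)+4t(w',y').
$$
We have $Aw'=b$, and $w'\ge0$ by (3.5). Moreover, $y'$ lies in the cube and $\|y'-y^*\|_\infty=1/4$. Therefore $(Pw',\iota(y'))\in C\times\Theta$.

This proves (3.1). The lift of $R$ follows from (F1). ∎

Theorem 3.3 is optimal up to a polynomial, because a lift of an ideal formulation is at once an MILP formulation of $S$ and a lift of $\operatorname{conv}(S)$. The theorem also makes no use of the grid structure of $\mathcal H$.

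**Corollary 3.4.** *Let $\phi$ be a rational polynomial, with exponents in unary, that is convex in each variable on $[0,1]^d$. Let the breakpoints be listed rationals, or equally spaced with $n$ given in binary. Then (2.1) has an ideal formulation with a lift computable in polynomial time from these data and any rational lift of $\operatorname{conv}(\operatorname{hyp}\phi)$.*

*Proof.* Convexity in each variable makes $\phi$ concave-extendable from the corners of every box. It therefore suffices to give some polynomial-size formulation of (2.1). Use binary variables to select a cell and $d+2$ of its corners. Use further binary variables for the wires of a circuit that computes these corners and their function values over a common denominator. Constrain $(f,\mu)$ to lie below a convex combination of the computed points. Each product of a multiplier with an output bit is linearized exactly. ∎

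**Example 3.5.** Let $\phi(f)=-\sum_{i<j}f_if_j$. Its envelope over the cube is
$$
\min_{0\le r<d}\Bigl\{\tbinom{r+1}2-r\sum_if_i\Bigr\},
$$
so Corollary 3.4 gives size polynomial in $d$. Now take one interior breakpoint $a_i$ on each axis. At the corners of the cell $\prod_i[0,a_i]$,
$$
2\phi(f)+\sum_i(2t-a_i)f_i=t^2-\Bigl(\sum_if_i-t\Bigr)^2 .
$$
Linear optimization over the hull of this cell therefore decides subset sum. This hull is the projection of a face of (2.2), so optimizing over the relaxation (2.2) is NP-hard already for $n=2$.

**Remark 3.6.** Like (2.2), the polyhedron $R$ may have exponentially many facets. Ideality refers to $R$, and its lift may have fractional vertices. In addition, most feasible codes represent corners, which can delay progress under branching. Theorem 4.6 avoids all three features.

## 4. Logarithmic formulations via outer-function structure

In this section $a_{ij}=j/n$, $n\ge3$, and all breakpoints are used. The cells are $(p+[0,1]^d)/n$ for $p\in G=\{0,\dots,n-1\}^d$.

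The outer-function $\phi$ is a real polynomial of degree $D\ge1$ that is convex in each variable on $[0,1]^d$. For polynomials, this is equivalent to the hypothesis of [8] holding on all uniform grids. It makes $\phi\circ F$ convex in each block $z_i$, and its necessity follows by restricting to the edges of $\Delta$. Unless stated otherwise, constants depend on $\phi$ but not on $n$.

### 4.1. Polynomial outer-functions

To save binary variables, we replace the circuit by an average of functions of a few digits, and repetition by an error-correcting code.

**Lemma 4.1.** *Let $C=\operatorname{conv}(\operatorname{hyp}\phi)$. There are an integer $N$ and a map $g:\{0,1\}^{d\times N}\to C$ such that $(f,\phi(f))=\mathbb E\,g(\xi)$ whenever the entries $\xi_{il}$ are independent Bernoulli variables with means $f_i$.*

*Proof.* See Appendix A.1. ∎

For multilinear $\phi$, one may take $N=1$ and $g(\xi)=(\xi,\phi(\xi))$.

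**Theorem 4.2.** *The set (2.1) has an ideal MILP formulation in the variables $(f,\mu,\delta)$, with $d\log_2n+O(\log\log n)$ binary variables, that has a lift of size $(\log n)^{O(1)}$.*

*Proof.* Let $m=\lceil\log_2n\rceil$ and $(\omega_1,\dots,\omega_m)=(1,2,\dots,2^{m-2},n-2^{m-1})$. The map $p_i(y)=\sum_j\omega_jy_{ij}$ sends $\{0,1\}^{dm}$ onto $G$. For $\epsilon\in\{0,1\}^d$, let $c_\epsilon(y)$ be the point of the graph of $\phi$ above $(p(y)+\epsilon)/n$.

Generate each $\xi_{il}$ independently by copying $y_{ij}$ with probability $\omega_j/n$ and $\epsilon_i$ with probability $1/n$. Conditioning on these choices in Lemma 4.1 yields
$$
c_\epsilon(y)=\sum_J\pi_Jg_{J,\epsilon}(y). \tag{4.1}
$$
This is a convex combination of $(m+1)^{dN}$ functions with values in $C$. Each depends on at most $q=\max\{2,dN\}$ bits.

By the Gilbert–Varshamov bound [16], there is a systematic linear code $\Gamma_0$ with information bits $y$, minimum distance greater than $q2^d$, and $O(\log m)$ check bits. Number the corners of the cube from 1 to $2^d$. For corner $k$, reserve the set $\Gamma_k$ of words obtained by flipping exactly $k$ bits of a codeword. The sets $\Gamma_0,\dots,\Gamma_{2^d}$ are disjoint unions of cosets. By (F1) and (F2), their convex hulls and $B$ have lifts of size $m^{O(1)}$.

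Let $\gamma,\gamma'\in\Gamma_0$ differ in $r>0$ positions. Averaging over the ways to flip $k$ of these positions in $\gamma$ shows that $\gamma+\frac kr(\gamma'-\gamma)\in\operatorname{conv}(\Gamma_k)$. The same holds with $\gamma$ and $\gamma'$ interchanged. Since $k/r\le1/q\le1-k/r$,
$$
\bigl(1-\tfrac1q\bigr)\gamma+\tfrac1q\gamma'\in\Theta. \tag{4.2}
$$

Define $Q_\epsilon$ by
$$
\delta\in\operatorname{conv}(\Gamma_0),\qquad (f,\mu)=\sum_J\pi_J\,\mathbb E_{\nu_J}g_{J,\epsilon},
$$
where $\nu_J$ is a distribution on the bits read by $g_{J,\epsilon}$ whose means agree with $\delta$. This is a lift of size $m^{O(1)}$. Let $X=\{(c_\epsilon(\gamma),\gamma)\mid\gamma\in\Gamma_0,\ \epsilon\in\{0,1\}^d\}$, where $c_\epsilon$ reads the information bits. Then $X$ represents (2.1) as required in Lemma 3.2, and $X\subseteq\bigcup_\epsilon Q_\epsilon$ by (4.1).

Take $(c,\delta)\in Q_\epsilon$, so that $c\in C$. Write $\delta=\sum_{\gamma\in\Gamma_0}\lambda_\gamma\gamma$ as a convex combination.

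Suppose first that all $\lambda_\gamma\le1-1/q$. Each vertex of the probability simplex truncated by these bounds has two nonzero entries, $1-1/q$ and $1/q$. Hence $\delta\in\Theta$ by (4.2).

Otherwise, $\lambda_{\gamma^*}=1-t$ for some $\gamma^*$ and $t<1/q$. By the union bound, each $\nu_J$ gives probability at least $1-qt$ to the bits of $\gamma^*$. If $t=0$, the point lies in $X$. If $t>0$, then
$$
(c,\delta)=(1-qt)\bigl(c_\epsilon(\gamma^*),\gamma^*\bigr)+qt\,(c',\delta'),
$$
where $c'\in C$ and
$$
\delta'=\sum_{\gamma\ne\gamma^*}\frac{\lambda_\gamma}{t}\Bigl(\bigl(1-\tfrac1q\bigr)\gamma^*+\tfrac1q\gamma\Bigr)\in\Theta.
$$
Thus (3.1) holds, and Lemma 3.2 and (F1) complete the proof. ∎

### 4.2. Nondegenerate outer-functions

We now dispense with reserved codes and with projection. We assume one of the following conditions.

**(a)** For all $i,j\in[d]$ with $\partial_{ij}\phi\not\equiv0$, we have $|\partial_{ij}\phi|+\partial_{ii}\phi\,\partial_{jj}\phi>0$ on the cube.

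**(b)** The function $\phi$ is multilinear, and at each point of each $k$-dimensional face of the cube, at most $k$ of the derivatives $\partial_{ij}\phi$, $i<j$, vanish.

Condition (a) holds for every quadratic in our class, and whenever all $\partial_{ii}\phi$ are positive. Condition (b) holds for almost every multilinear function. To see this, observe that $\phi\mapsto(\partial_{ij}\phi(f))_{i<j}$ is surjective for fixed $f$. The pairs $(\phi,f)$ for which $f$ lies in the affine hull of a given $k$-face and $k+1$ given derivatives vanish thus form a manifold of dimension $2^d-1$. Its projection onto the $2^d$ coefficients has measure zero.

The idea is visible for $-f_1f_2-f_2f_3-f_1f_3$, which no switching of variables makes supermodular. In the lattice basis $e_1,\,-e_2,\,e_1-e_2+e_3$, it becomes $t_1t_2+2t_2t_3+t_3^2$. This function is supermodular in the binary digits of $t$. We must carry out such changes locally, without leaving the box.

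Call a multilinear polynomial $\sum_Tc_T\prod_{t\in T}y_t$ *pair-dominant* if
$$
c_{\{s,t\}}\ge\sum_{T\supsetneq\{s,t\}}|c_T|\qquad\text{for all }s\ne t.
$$
A *chart* of dimension $b$ is an affine map $P:\{0,1\}^b\to G$ such that the multilinear representation of $\phi((P(y)+\epsilon)/n)$ is pair-dominant for every $\epsilon\in\{0,1\}^d$. A single cell is a chart of dimension zero.

**Lemma 4.3.** *Suppose that the images of $\nu$ charts, of dimensions $b_1,\dots,b_\nu\le b$, cover $G$. Then (2.1) has an ideal MILP formulation with $\beta=\lceil\log_2\sum_l2^{b_l}\rceil$ binary variables and size $O(\nu(b+1)^D)$. Each feasible code selects the hull over one cell.*

*Proof.* Fix a chart $P$ of dimension $b_l$ and a vector $\epsilon$. The corresponding polynomial has degree at most $D$. For $3\le|T|\le D$, the function
$$
\psi_T=c_T\prod_{t\in T}y_t+|c_T|\sum_{\{s,t\}\subset T}y_sy_t
$$
has nonnegative mixed second differences and is supermodular. By pair-dominance, subtracting these functions leaves an affine function plus nonnegative multiples of products $y_sy_t$. The polynomial is therefore $\sum_{|T|\le D}\psi_T$, where each $\psi_T$ is supermodular and depends only on $y_T$.

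Consider the polyhedron
$$
y\in[0,1]^{b_l},\qquad \mu_T\le\operatorname{conc}(\psi_T)(y)\quad(|T|\le D). \tag{4.3}
$$
By (F3), it has size $O((b+1)^D)$. All the envelopes are affine on each simplex that fixes the order of $y$. These simplices have binary vertices, so $y$ is binary at every vertex of (4.3).

By Kraft's inequality, the charts can be given binary labels of lengths $\beta-b_l$, none of which is a prefix of another. Map (4.3) to
$$
f=(P(y)+\epsilon)/n,\qquad \mu=\sum_T\mu_T,\qquad \delta=(\text{label},y).
$$
Apply (F1) over all charts and all $\epsilon$, retaining every variable. Each vertex of the resulting system has binary $\delta$.

If $\delta$ is binary, all copies with positive multiplier have the same chart and the same binary $y$. Copies with zero multiplier can only decrease $\mu$. The slice thus projects onto $\mathcal D$ plus the convex hull of the graph points above the corners of cell $P(y)$. This is the hull over that cell. ∎

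The next lemma constructs a chart around a given cell.

**Lemma 4.4.** *For every $K$ there is a negative power of two $\sigma$, depending only on $K,d,D$, with the following property. Let $p\in G$ and $\emptyset\ne I\subseteq[d]$. Let $L_1,\dots,L_d\in[\sigma^{-1}\log_2n,\,n]$ be powers of two with $L_i\le p_i\le n-L_i$ for $i\in I$. Define*
$$
\Phi(\xi)=\phi\Bigl(\frac{p_1+L_1\xi_1}n,\dots,\frac{p_d+L_d\xi_d}n\Bigr),\qquad
\eta=\max_{i,j\in I}|\partial_{ij}\Phi(0)|.
$$
*Suppose that $|\partial^\alpha\partial_{ij}\Phi(0)|\le K\eta$ for all $i,j\in I$ and all multi-indices $\alpha$. Then some chart with $2^b=O(\prod_{i\in I}L_i)$ covers every $p'\in G$ such that $|p_i'-p_i|\le\sigma L_i$ for $i\in I$ and $p_i'=p_i$ for $i\notin I$.*

*Proof.* Constants in this proof depend only on $K,d,D$. Choose $k,l\in I$ attaining $\eta$, with $L_k\ge L_l$. If $k=l$, set $u=v=e_l$. Otherwise set
$$
u=e_l\pm(L_k/L_l)e_k,\qquad v=e_l\pm e_k,
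$$
with the sign of $\partial_{kl}\Phi(0)$, taken positive if this derivative is zero. Let $H=\nabla^2\Phi(0)$. Its diagonal is nonnegative, so $v^\top Hv\ge\eta$.

We use two kinds of generators. The first kind consists of
$$
g=2^je_i+\kappa_gu,\qquad \kappa_g=\lceil 8\cdot2^jL_l/L_i\rceil,
\qquad i\in I\setminus\{l\},\quad 1\le2^j\le4\sigma L_i.
$$
The sum $\Lambda$ of these $\kappa_g$ is $O(\sigma L_l+\log n)=O(\sigma L_l)$. The second kind consists of $g=\kappa_gu$, where $\kappa_g$ ranges over the powers of two in $[1,\Lambda+2\sigma L_l]$. Set
$$
P(y)=p-\sum_{i\in I\setminus\{l\}}2\sigma L_ie_i-(\Lambda+\sigma L_l)u+\sum_gy_gg.
$$
All vectors here are integral, and the number $b$ of generators satisfies the stated bound.

For coverage, write $p'-p=t_lu+\sum_{i\in I\setminus\{l\}}t_ie_i$, with integers $|t_l|\le\sigma L_l$ and $|t_i|\le2\sigma L_i$. Select generators of the first kind according to the digits of $t_i+2\sigma L_i$. They also contribute $\Lambda'u$, with $0\le\Lambda'\le\Lambda$. The remaining coefficient of $u$ is
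$$
t_l+\sigma L_l+\Lambda-\Lambda'\in[0,\Lambda+2\sigma L_l],
$$
and generators of the second kind supply it.

It remains to show that $P$ is a chart. In the coordinates $\xi$, generator $g$ equals $\omega_gv_g$, where $\omega_g=\kappa_g/L_l$, the vector $v_g$ is supported on $I$, and $\|v_g-v\|_1\le1/8$. Hence
$$
\sum_g\omega_g=O(\sigma),\qquad
v_g^\top Hv_{g'}\ge\eta\bigl(1-\tfrac12-\tfrac1{64}\bigr)\ge\tfrac\eta3 .
$$
For $y\in[0,1]^b$, the point $P(y)+\epsilon$ has $\|\xi\|_\infty=O(\sigma)$. In particular, $P$ maps binary vectors into $G$ when $\sigma$ is small.

The coefficient $c_T$ is an iterated difference. It equals $\prod_{g\in T}\omega_g$ times an average of $\nabla^{|T|}\Phi(\xi)[v_g:g\in T]$ over such points $\xi$. By the hypothesis, second derivatives in the directions of $I$ differ there from their values at zero by $O(\sigma\eta)$, and higher ones are $O(\eta)$. Therefore
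$$
c_{\{g,g'\}}\ge\bigl(\tfrac13-O(\sigma)\bigr)\eta\,\omega_g\omega_{g'},
\qquad
\sum_{T\supsetneq\{g,g'\}}|c_T|\le O(\sigma)\,\eta\,\omega_g\omega_{g'}.
$$
A sufficiently small $\sigma$ gives pair-dominance. ∎

Conditions (a) and (b) are used only to find suitable scales.

**Lemma 4.5.** *Under (a) or (b), there are a finite set $Z\subset[0,1]^d$ and a constant $K\ge1$ with the following property. For $f\in[0,1]^d$, put*
$$
\rho=\min\{1,\operatorname{dist}_\infty(f,Z)\},\qquad r_i=\min\{f_i,1-f_i,\rho\}.
$$
*For $0<\tau\le\rho/K$, put $I=\{i\mid r_i\ge\tau\}$ and $s_i=\max\{r_i,\tau\}$. Then, for all $i,j\in I$ and all $\alpha$,*
$$
s_is_js^\alpha|\partial^\alpha\partial_{ij}\phi(f)|\le K\max_{k,l\in I}s_ks_l|\partial_{kl}\phi(f)|. \tag{4.4}
$$

*Proof.* See Appendix A.2. ∎

**Theorem 4.6.** *Under (a) or (b), the set (2.1) has an ideal MILP formulation with $d\log_2n+O(1)$ binary variables and $O(\log^{d+D}n)$ continuous variables and constraints. Each feasible code selects the hull over one cell.*

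*Proof.* We cover $G$ by a Whitney-type decomposition. Take $K,Z$ from Lemma 4.5, and take $\sigma$ from Lemma 4.4 for the constant $4K$. Let $L_0$ be the least power of two with $L_0\ge\sigma^{-1}\log_2n$, and set $\tau=L_0/n$. We may assume that $n$ is large enough for $K\tau\le1$.

For each cell $p$, use the notation of Lemma 4.5 at $f=p/n$. There are $O(L_0^d)$ cells with $\rho<K\tau$ or $I=\emptyset$. We cover them by charts of dimension zero.

For any other cell, let $L_i$ be the largest power of two not exceeding $ns_i$, and call $(I,L)$ its type. Then $L_i\ge L_0$, with equality for $i\notin I$. Since $s_i/2<L_i/n\le s_i$, inequality (4.4) implies the hypothesis of Lemma 4.4 with constant $4K$.

For a cell of type $(I,L)$, the coordinate $p_i$ lies within $2L_i$ of $0$, of $n$, or of $n\bar f_i$ for some $\bar f\in Z$. The cells of this type thus split into $O(L_0^{d-|I|})$ classes. Within a class, $p_i$ is constant for $i\notin I$ and varies by at most $\sigma L_i$ for $i\in I$. One chart covers each class.

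There are $O(\log^{|I|}n)$ types for each $I$, so we use $O(\log^dn)$ charts. The charts of type $(I,L)$ contribute $O(\prod_{i=1}^dL_i)$ to $\sum_l2^{b_l}$. Summing over powers of two gives $\sum_l2^{b_l}=O(n^d)$. Lemma 4.3 now applies with $b=O(\log n)$. ∎

**Remark 4.7.** In general, the number of binary variables is optimal up to the additive constant, by the midpoint argument of [14]. If $\phi$ is strictly convex, no two of the graph points above $(2/n)\mathbb Z^d\cap[0,1]^d$ can share a code. Hence $\beta\ge d\log_2n-d$.

## 5. Extensions

### 5.1. Inner-function structure

The relaxation of $\phi\circ f$ in [8, Section 4] adds two kinds of constraints to (2.2). One is $(x,f)\in W$, where $W$ relaxes the graph of the inner-functions. The other is $u(x)\le s$, where $u$ consists of underestimators and $s_{ij}=\sum_{l\le j}(a_{il}-a_{i,l-1})z_{il}$. We need to retain $s_{ij}$ only where an estimator is supplied.

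**Corollary 5.1.** *In the setting of Corollary 3.4, suppose that all breakpoints are discretization points. Suppose also that estimators are supplied only on a subgrid $a'$ that includes the endpoints, with simplotope $\Delta'$. Then (2.2) can be replaced by an ideal formulation with a lift of size polynomial in the data and in the encoding length of any rational lift of the envelope over $\Delta'$. Neither the MIP relaxation of $\phi\circ f$ nor its continuous relaxation changes in $(x,\mu)$-space.*

*Proof.* At integer points of (2.2), $s_{ij}=\min\{f_i,a_{ij}\}$. Define
$$
z'_{ij}(f)=\frac{\min\{f_i,a'_{ij}\}-\min\{f_i,a'_{i,j-1}\}}{a'_{ij}-a'_{i,j-1}},
\qquad
S'=\{(z'(f),\mu)\mid(f,\mu)\in S_{\mathcal H}\}.
$$
The map $z'$ is affine on each box of the subgrid and sends subgrid points to the binary vertices of $\Delta'$. Thus $S'$ is corner-generated, and its hull is the hypograph of the envelope over $\Delta'$. Adding the incremental model for $a'$ to the formulation in the proof of Corollary 3.4 formulates $S'$, so Theorem 3.3 applies.

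The new formulation and (2.2) are both ideal. Their integer points map onto $S'$, and their relaxations therefore map onto $\operatorname{conv}(S')$. The added constraints involve only $x$ and linear functions of $z'$. ∎

### 5.2. Multiple composite functions

Let $\theta:[0,1]^d\to\mathbb R^\kappa$ be multilinear. The convex hull of its graph over any box is generated by the corners. Lemma 3.2, Theorems 3.3 and 4.2, and Corollary 3.4 therefore extend to the union of these simultaneous hulls over $\mathcal H$. In the proofs, take $\mu\in\mathbb R^\kappa$ and $\mathcal D=\{0\}$, use $k+\kappa+1$ points in place of $k+2$, and set $g(\xi)=(\xi,\theta(\xi))$. This replaces the $(n+1)^d$ multipliers used in [8, Section 7].

## 6. Conclusion

We have shown that an ideal formulation of a discretized outer-function need not represent the breakpoints individually. First, the envelope over the box and an arbitrary formulation of the disjunction determine its complexity up to a polynomial. Second, for polynomials on uniform grids, polylogarithmic size is compatible with a nearly optimal number of binary variables. Third, for nondegenerate polynomials, sheared digits achieve this without projection. We do not know whether Theorem 4.6 holds without (a) and (b), and we have not tested the formulations computationally.

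## Appendix A

### A.1. Proof of Lemma 4.1

Let $\tilde\phi$ be the multilinear interpolant of $\phi$ on $\{0,1\}^d$. Then $h=\tilde\phi-\phi$ is nonnegative and concave in each variable. We show that its Bernstein coefficients $h_\alpha$, of degree $N$ in each variable, are nonnegative for large $N$.

Put $b_0(t)=1-t$, $b_1(t)=t$ and $b_*(t)=t(1-t)$. Every univariate polynomial is uniquely of the form $c_0b_0+c_1b_1+b_*r$. Applying this in each variable gives
$$
h=\sum_{E\in\{0,1,*\}^d}b_Er_E,\qquad b_E(f)=\prod_ib_{E_i}(f_i).
$$
Here $E$ denotes a face of the cube. The polynomial $r_E$ involves only the free variables of $E$ and depends linearly on $h|_E$. We may therefore restrict the sum to the family $\mathcal E$ of faces on which $h\not\equiv0$.

For $E\in\mathcal E$, choose $f^E\in E$ with $h(f^E)>0$. A nonnegative concave function $\chi$ on $[0,1]$ satisfies $\chi\ge\chi(0)b_0$, $\chi\ge\chi(1)b_1$, and $\chi\ge\chi(s)b_*$ for every $s$. Applying these bounds one coordinate at a time yields $h\ge h(f^E)b_E$. Hence $h\ge c\sum_{E\in\mathcal E}b_E$ for some $c>0$.

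The $j$th Bernstein coefficients of $b_0$ and $b_1$ are their values at $j/N$. For $a\ge1$, that of $t^a(1-t)$ is, in falling factorials,
$$
\frac{(j)_a(N-j)}{(N)_{a+1}}=b_*(j/N)\bigl((j/N)^{a-1}+O(1/N)\bigr),
$$
uniformly in $j$. Consequently, for large $N$,
$$
h_\alpha=h(\alpha/N)+O(1/N)\sum_{E\in\mathcal E}b_E(\alpha/N)\ge0.
$$

Define $g(\xi)=(\alpha/N,\ \tilde\phi(\alpha/N)-h_\alpha)$, where $\alpha_i=\sum_l\xi_{il}$. The graph of $\tilde\phi$ lies in $C$, so $g(\xi)\in C$. The $\alpha_i$ are independent binomial variables, which gives $\mathbb E\,g(\xi)=(f,\tilde\phi(f)-h(f))$. ∎

### A.2. Proof of Lemma 4.5

Let $M$ bound all derivatives of $\phi$ on the cube, and let $\eta$ denote the maximum in (4.4). The left side of (4.4) is at most $Ms_is_js^\alpha$, and all $s_i\le1$. Below, $c$ denotes positive constants.

Under (a), take $Z=\emptyset$. If $i,j\in I$ and $\partial_{ij}\phi\not\equiv0$, compactness gives
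$$
\eta\ge s_is_j\max\bigl\{|\partial_{ij}\phi|,\sqrt{\partial_{ii}\phi\,\partial_{jj}\phi}\bigr\}\ge cs_is_j,
$$
which proves (4.4).

Assume (b), so that only $i\ne j$ matters. No mixed second derivative vanishes at a vertex. Hence $\partial_{ij}\phi$ is a nonzero constant on every 2-face with free coordinates $i,j$. On a 3-face with free coordinates $i,j,k$, it is a nonzero affine function of $f_k$ with slope $\partial_{ijk}\phi$. The three mixed derivatives of this face thus have at most one common zero. Such a zero is relatively interior, and $\partial_{ijk}\phi\ne0$ there. Let $Z$ be the set of these zeros.

Increasing $K$ weakens the claim. By compactness, it suffices to prove it near each point $\bar f$.

*Case 1: $\bar f\notin Z$ has at least two fractional coordinates.* Then $\partial_{kl}\phi(\bar f)\ne0$ for two of them. For two or three fractional coordinates this was just shown, and for $t\ge4$ it follows from $\binom t2>t$. Near $\bar f$, the quantities $r_k$, $r_l$ and $|\partial_{kl}\phi|$ are bounded below. For large $K$ we have $k,l\in I$, so $\eta\ge c$.

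*Case 2: $\bar f$ has at most one fractional coordinate.* We may assume $|I|\ge2$. Let $k,l\in I$ index the two largest $r_i$. Near $\bar f$, they include the fractional coordinate, if there is one. Thus $\bar f$ lies on a 2-face with free coordinates $k,l$, and $\eta\ge cs_ks_l\ge cs_is_j$.

*Case 3: $\bar f\in Z$, say with fractional coordinates $1,2,3$.* Near $\bar f$, we have $\rho=\|f-\bar f\|_\infty=r_1=r_2=r_3$. Hence $1,2,3\in I$ and all $s_i\le\rho$. By (b), the mixed derivative of every pair not contained in $\{1,2,3\}$ is nonzero at $\bar f$, which settles those pairs. For $i,j\le3$, the case $\alpha=0$ is immediate, and otherwise the left side of (4.4) is at most $M\rho^3$. It remains to show that $\eta\ge c\rho^3$.

Fix a small $\gamma\in(0,1)$ and take $K\ge1/\gamma$. If $r_k\ge\gamma\rho$ for some $k>3$, then $k\in I$ and $\eta\ge c\gamma\rho^2$. Otherwise $|f_k-\bar f_k|=r_k<\gamma\rho$ for all $k>3$, and we may assume $|f_3-\bar f_3|=\rho$. Then
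$$
|\partial_{12}\phi(f)|\ge\bigl(|\partial_{123}\phi(\bar f)|-dM\gamma\bigr)\rho\ge c\rho,
$$
so $\eta\ge c\rho^3$. ∎
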